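# Sharp sample size thresholds for structure recovery in additive models with independent uniform predictors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Structure recovery sorts the $D$ predictors of an additive model into those with no effect, those with a polynomial effect of each degree up to $M$, and the rest. We determine how many observations this requires as the model grows. We assume independent uniform predictors, errors of finite variance, components in a Sobolev ball of integer order $\beta>M\ge1$, and a fixed separation between the categories. Without sparsity there is a sharp minimax threshold at an explicit multiple of $D(\log D)^{1/(2\beta+1)}$. The multiple contains Pinsker's constant, does not involve the error variance, and is attained using ridge regressions. With at most $s\to\infty$ important predictors and errors of bounded density, we find the order of the threshold in general, and its leading constant when $D\ge s^a$ for some $a>1$. For $D\sim s^a$ the threshold is of order $s$ if all effects are polynomial of degree at most $M$, but is $s\log(D/s)/\{\beta\log\log(D/s)\}$ if none need be.

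**Keywords**

Additive model; Minimax lower bound; Phase transition; Pinsker's constant; Ridge regression; Structure recovery; Variable selection

## 1. Introduction

Additive models are now fitted to data in which the number of predictors rivals or exceeds the number of observations. Much of the associated methodology concerns variable selection; see Huang et al. (2010) and Fan et al. (2011). Zhang et al. (2011) also separate linear from nonlinear effects. Wu & Stefanski (2015) went further, estimating the degree of every polynomial effect up to a chosen degree $M$, together with the set of effects that lie beyond that degree. Their theory has a fixed number of predictors and no sparsity assumption, and they suggest an extension to diverging dimension. We determine how far any such extension can go.

Existing results do not settle this question. Sharp selection boundaries are known in Gaussian white noise (Butucea & Stepanova, 2017), but there the components are in effect observed separately and cannot mask one another. For regression with $s$ important predictors among $D$, smoothness $\beta$ and fixed signal strength, Wahl (2014, Corollary 3) gives a sufficient sample size of order $s^{1+1/(2\beta)}(\log D)^4$, allowing dependent predictors. With independent predictors, marginal regression as in Fan et al. (2011) faces noise of variance of order $s$, which leads to order $s\log D$. The recent minimax estimation theory of Ferrere et al. (2026), which does not assume sparsity, requires $D\log n=o\{n^{2\beta/(2\beta+1)}\}$.

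More is known for linear models with Gaussian designs. Wang et al. (2010) give a necessary sample size of order $s\log(D/s)/\log s$ at fixed signal strength. Reeves et al. (2019) establish the constant 2 for approximate recovery of sufficiently sparse binary coefficients. Wu & Verdú (2012) show that continuous coefficients cost one observation each when the noise is small. These results have no term for the infinitely many coefficients of a nonparametric component.

We observe $n$ independent copies $(Y_i,X_i)$ from
$$
Y=\alpha+m(X)+\varepsilon,\qquad m(X)=\sum_{d=1}^Dm_d(X_d),\qquad E\{m_d(X_d)\}=0, \tag{1}
$$
where $X_1,\ldots,X_D$ are independent and uniform on $[0,1]$, and $\varepsilon$ is independent of $X$ with finite variance. Following Wu & Stefanski (2015), let $\mathscr A_p$ index the components that are polynomials of degree exactly $p$, with $\mathscr A_0$ indexing the zero components. Let $\mathscr B_p$ be the complement of $\mathscr A_0\cup\cdots\cup\mathscr A_p$. The task is to recover $\mathscr A_0,\ldots,\mathscr A_M,\mathscr B_M$ when $\#\mathscr B_0\le s$ and $\#\mathscr B_M\le b$.

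For Sobolev components with fixed separation, two explicit sample sizes $n_1$ and $n_2$ govern the problem. Both are $o(s\log D)$. When $n_2$ dominates, as it does without sparsity, it is a sharp threshold. When $n_1$ dominates, it is a sharp threshold provided that $D/s\to\infty$ and the error density is bounded. Apart from the linear special case, we are not aware of earlier versions of either threshold.

The mechanism is that the unestimated high frequencies of the $b$ nonparametric components act as additional noise, whose variance can be found exactly. A similar effect is familiar in ridge regression (Hastie et al., 2022; Cheng & Montanari, 2024), and Dicker (2016) related ridge regression to minimax estimation over spheres. We combine resolvent arguments from that literature with the filter and least favourable prior of Pinsker (1980). Thresholding after a pilot fit follows Ndaoud & Tsybakov (2020), and testing with corrected ridge estimates goes back to Bühlmann (2013).

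## 2. Model class and two sample sizes

### 2·1. *Model class*

Fix integers $\beta>M\ge1$. We write $\|\cdot\|$ for the $L_2$ norm of a function or the operator norm of a matrix, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $|\cdot|$ for Euclidean length.

We use the eigenbasis of spline smoothing (Nussbaum, 1985). This is an orthonormal basis $1,\phi_1,\phi_2,\ldots$ of $L_2[0,1]$, consisting of smooth functions, such that $g=\sum_j\theta_j\phi_j$ satisfies
$$
\|g^{(\beta)}\|^2=\sum_j\omega_j\theta_j^2,\qquad \omega_1\le\omega_2\le\cdots,\qquad \omega_j\sim(\pi j)^{2\beta}.
$$
For $j<\beta$, $\omega_j=0$ and $\phi_j$ is the normalized Legendre polynomial of degree $j$. Write $m_d=\sum_j\theta_{dj}\phi_j$.

Fix $L_0>\rho>0$ and $L$ such that $Q=L^2-\omega_{M+1}\rho^2>0$. The class $\mathscr M(D,s,b)$ consists of the models (1) with $\#\mathscr B_0\le s$, $\#\mathscr B_M\le b$, $|\alpha|\le L_0$, $\|m_d\|\le L_0$, $\|m_d^{(\beta)}\|\le L$ and
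$$
|\theta_{dp}|\ge\rho\quad(d\in\mathscr A_p;\ p=1,\ldots,M),\qquad \sum_{j>M}\theta_{dj}^2\ge\rho^2\quad(d\in\mathscr B_M).
$$
Thus each component is at distance at least $\rho$ from all simpler categories. The choice $\beta=M+1$ is the square-integrable analogue of Condition A4 of Wu & Stefanski (2015). Limits are taken as $s\to\infty$, with $0\le b\le s\le D$.

### 2·2. *Two sample sizes*

With the convention $\log(s/0)=\infty$, define
$$
n_1=Ms+\frac{2s\log(D/s)}{\Lambda},\qquad
\Lambda=\min\Big\{\log s,\ 1+(2\beta+1)\log\frac sb+2\beta\log\log\frac{eD}s\Big\}, \tag{2}
$$
$$
n_2=\kappa b\Big(\frac{8\log D}{\rho^2}\Big)^{1/(2\beta+1)},\qquad
\kappa=\{(2\beta+1)Q\}^{1/(2\beta+1)}\Big\{\frac{\beta}{\pi(\beta+1)}\Big\}^{2\beta/(2\beta+1)}. \tag{3}
$$
Here $\kappa$ is Pinsker's constant for a Sobolev ball of squared radius $Q$. The role of the noise variance is played by
$$
v(n)=1+n\Big(\frac{\kappa b}n\Big)^{2\beta+1}=1+\frac{n\rho^2}{8\log D}\Big(\frac{n_2}n\Big)^{2\beta+1}. \tag{4}
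$$

The following interpretation motivates the proofs. After $Ms$ observations have been spent on polynomial coefficients, each further observation carries information $\frac12\log\{s/v(n)\}$. Locating the important predictors requires information $s\log(D/s)$, which gives $n_1$. Separating the means $0$ and $\rho$ in $D$ normal observations of variance $v(n)/n$ requires $n\rho^2\ge8v(n)\log D$ (Butucea et al., 2018), which gives $n_2$.

## 3. Structure recovery via a least squares pilot

### 3·1. *Classification rule*

Fix $J>\beta$ with $\rho_J^2=\rho^2-L^2/\omega_{J+1}>0$. Given estimates $\hat\theta_{d1},\ldots,\hat\theta_{dJ}$, assign $d$ to $\hat{\mathscr B}_M$ if $\sum_{M<j\le J}\hat\theta_{dj}^2\ge\rho_J^2/4$. Otherwise assign it to $\hat{\mathscr A}_p$, where $p\le M$ is the largest index with $|\hat\theta_{dp}|\ge\rho_J/2$, and $p=0$ if there is none. Since $\sum_{j>J}\theta_{dj}^2\le L^2/\omega_{J+1}$, the assignment is correct whenever
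$$
\sum_{j\le J}(\hat\theta_{dj}-\theta_{dj})^2<\rho_J^2/4. \tag{5}
$$

### 3·2. *Coefficient estimates*

The two steps use independent samples of sizes $n$ and $n'$. Put $v=v(n)$.

***Step* 1.** Fit a pilot.

If $b\ge1$, take a minimal $(b/n)^\beta$-net, in $L_2$, of the functions $g=\sum_{j>M}\theta_j\phi_j$ with $\|g\|\le L_0$ and $\|g^{(\beta)}\|\le L$. The net is chosen within this set. It has at most $\exp(Cn/b)$ elements when $n\ge b$ (Birman & Solomjak, 1967).

A candidate is an additive function with at most $s$ nonzero components, each of norm in $[\rho/2,2L_0]$. Each component is a combination of $\phi_1,\ldots,\phi_M$ with coefficients in $(v/s)^{1/2}\mathbb Z$, and at most $b$ components also contain an element of the net. Let $\tilde m$, with coefficients $\tilde\theta_{dj}$, minimize $\sum_i\{Y_i-g(X_i)\}^2$ over the candidates $g$.

***Step* 2.** Correct the pilot.

Divide the second sample into batches of size $\lceil C_1v\rceil$, where $C_1$ is a large constant. Let $\hat\theta_{dj}$ be the median of the batch averages of $\tilde\theta_{dj}+\phi_j(X_d)\{Y-\tilde m(X)\}$, and apply § 3·1.

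## 4. Structure recovery via ridge residuals

Attaining the constant in $n_2$ requires a more efficient estimator. Its inputs are preliminary sets $\tilde{\mathscr B}_M\subseteq\tilde{\mathscr B}_0$ and $n$ observations independent of them. When $b=s=D$, both sets are $\{1,\ldots,D\}$. Otherwise they are obtained by applying § 3 to a small fraction of the data.

Put $k_n=(\beta+1)n/(\beta b)$ and $k=(1-\eta)k_n$, for a small fixed $\eta>0$. Define
$$
\ell_j=1-k^{-2\beta}\quad(j\le k^{1/2}),\qquad \ell_j=\{1-(j/k)^\beta\}_+\quad(j>k^{1/2}). \tag{6}
$$
Partition the predictors into $\lceil\log D\rceil^2$ groups, spreading $\tilde{\mathscr B}_0$ as evenly as possible. Carry out the following steps for each group $\mathscr G$.

***Step* 1.** Choose weights that omit the group.

For $d\notin\mathscr G$, set $\ell_{dj}=\ell_j$ if $d\in\tilde{\mathscr B}_M$, or if $d\in\tilde{\mathscr B}_0$ and $j\le M$. Set all other $\ell_{dj}$ to zero. Put $w_{dj}=\ell_{dj}/(1-\ell_{dj})$ and $\lambda=1-n^{-1}\sum_{d,j}\ell_{dj}$.

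***Step* 2.** Fit a ridge regression.

Let $x_i$ have entries $w_{dj}^{1/2}\phi_j(X_{id})$, over pairs with $w_{dj}>0$. Let $G=(x_i^{\rm T}x_l/n)_{i,l\le n}$ and $H=(\lambda I+G)^{-1}$. Writing $Y$ for the response vector, the ridge residuals are $\lambda HY$.

***Step* 3.** Classify the omitted predictors.

For $d\in\mathscr G$, apply § 3·1 to
$$
\hat\theta_{dj}=\frac1{\operatorname{tr}H}\sum_{i=1}^n\phi_j(X_{id})(HY)_i .
$$

## 5. Theoretical properties

Let $\Pi_n$ be the supremum, over all procedures, of the infimum over $\mathscr M(D,s,b)$ of the probability that $\mathscr A_0,\ldots,\mathscr A_M,\mathscr B_M$ are all recovered. Procedures may depend on the parameters of the class and on the error distribution. We call $n_*$ a sharp threshold if, for each $\delta\in(0,1)$, $\Pi_n\to1$ when $n\ge(1+\delta)n_*$ and $\Pi_n\to0$ when $n\le(1-\delta)n_*$.

Conditions A1 and A2 in the Appendix specify independent uniform predictors and errors of finite variance. Condition A3 adds a bounded error density. We begin with the lower bounds.

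**Proposition 1.** *Assume Conditions A1 and A2, and fix $\delta\in(0,1)$. Then $\Pi_n\to0$ in each of the following cases:*

(a) *$n\le(1-\delta)n_1$, $D/s\to\infty$ and Condition A3 holds;*

(b) *$n\le(1-\delta)n_2$ and $\log b\sim\log D$.*

**Remark 1.** Both bounds hold even if only $\mathscr A_0$ is to be recovered. Part (b) holds even when $\varepsilon=0$.

The methods of §§ 3 and 4 match these bounds.

**Proposition 2.** *Assume Conditions A1 and A2, and fix $\delta>0$. Then $\Pi_n\to1$ in each of the following cases:*

(a) *$n\ge(1+\delta)n_1$ and $n_2=o(n_1)$;*

(b) *$n\ge C_2(n_1+n_2)$, for a sufficiently large constant $C_2$;*

(c) *$n\ge(1+\delta)n_2$ and $n_1=o(n_2)$.*

*When $b=s=D$, part (c) is achieved by the ridge regressions of § 4 alone.*

**Theorem 1.** *Assume Conditions A1 and A2, and consider $\mathscr M(D,s,b)$ as $s\to\infty$.*

(i) *If $n_1=o(n_2)$, then $n_2$ is a sharp threshold.*

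(ii) *If $n_2=o(n_1)$, $D/s\to\infty$ and Condition A3 holds, then $n_1$ is a sharp threshold. The first two requirements are met whenever $D\ge s^a$ for a fixed $a>1$.*

(iii) *Under Condition A3, for every sequence $(D,s,b)$, $\Pi_n\to1$ if $n\ge C_2(n_1+n_2)$, and $\Pi_n\to0$ if $n=o(n_1+n_2)$.*

All proofs are in the Appendix.

## 6. Examples

**Model 1.** Without sparsity, $b=s=D$ and $n_1=MD=o(n_2)$. The largest dimension at which recovery is possible is therefore asymptotic to
$$
\frac n\kappa\Big(\frac{\rho^2}{8\log n}\Big)^{1/(2\beta+1)}.
$$
For $M=2$, as in the simulations of Wu & Stefanski (2015), and $\beta=3$, this is of order $n/(\log n)^{1/7}$. By comparison, the estimation rate $Dn^{-6/7}$ tends to zero only if $D=o(n^{6/7})$. Structure recovery thus extends far beyond consistent estimation, but never to $D$ proportional to $n$, even with noiseless data.

**Model 2.** Let $D\sim s^a$ and $b\sim s^\gamma$, with $a>1$ and $0\le\gamma<1$. Under Condition A3 the sharp threshold is
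$$
s\Big[M+\frac{2(a-1)}{\min\{1,(2\beta+1)(1-\gamma)\}}\Big].
$$
Effects beyond degree $M$ cost nothing to first order until their number reaches $s^{2\beta/(2\beta+1)}$. Past that point the constant increases, and it diverges as $\gamma\to1$.

**Model 3.** Let $D\sim s^a$ with $a>1$, and $b=s$. Under Condition A3 the sharp threshold is
$$
\frac{s\log(D/s)}{\beta\log\log(D/s)}.
$$
Smoothness affects only the constant, and $\rho$, $L$ and $M$ do not appear.

## 7. Discussion

By Remark 1, the thresholds above are also those for variable selection over the same class. Wherever they are sharp, finding all polynomial degrees takes no more data, to first order, than finding the important predictors.

We obtain only the order of the threshold when $n_1$ and $n_2$ are comparable, or when $D/s$ is bounded and $n_2=o(n_1)$. The lower bounds apply to any family of designs containing the uniform one, but the upper bounds use that design and known class parameters. The pilot of § 3 requires an exhaustive search, and we do not know whether an efficient method attains $n_1$. Nor do we know whether the inverse-bandwidth method of Wu & Stefanski (2015) can attain either threshold. The remainders in our proofs decay slowly, so the formulae should not be read as finite-sample recommendations.

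## Appendix

**Condition A1.** The predictors are independent and uniform on $[0,1]$.

**Condition A2.** The error is independent of the predictors and has a fixed distribution with mean zero and finite variance.

**Condition A3.** The error has a bounded density.

Positive constants $c$ and $C$ may depend on the fixed parameters, including $\delta$ and $\eta$. An event holds with high probability if its probability tends to one. All bounds are uniform over $\mathscr M(D,s,b)$. Since observations can be discarded, $\Pi_n$ is nondecreasing in $n$.

Sobolev's inequality on intervals of length $1/k$ gives $\sup g^2\le C(k\|g\|^2+k^{1-2\beta}\|g^{(\beta)}\|^2)$. Hence the components of models and candidates are uniformly bounded, and
$$
\sup_x\sum_{j\le k}\phi_j(x)^2\le Ck. \tag{A1}
$$
Let $w_j=\ell_j/(1-\ell_j)$, with $\ell_j$ as in (6). As $k\to\infty$, Riemann sums over $j>k^{1/2}$ give
$$
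\sum\ell_j\sim\frac{\beta k}{\beta+1},\qquad
\sum\ell_j^2\sim\frac{2\beta^2k}{(\beta+1)(2\beta+1)},\qquad
\sum\omega_jw_j\sim\frac{\beta k(\pi k)^{2\beta}}{(\beta+1)(2\beta+1)}. \tag{A2}
$$
The first two relations also hold for sums over all $j$. By (3) and (4),
$$
v(n)=1+(2\beta+1)bQ(\pi k_n)^{-2\beta}. \tag{A3}
$$

**Lemma A1.** *Put $\Lambda_n=\log\{s/v(n)\}$.*

(a) *We have $\log D=o(n_1)$.*

(b) *If $n_2\ge cn_1$, then $\log b\sim\log D$.*

(c) *If $n\le n_1$, then $\Lambda_n\le\Lambda+C$. If $n\ge n_1$ and $n/b\to\infty$, then $\Lambda_n\to\infty$ and $\Lambda_n\ge\{1-o(1)\}\Lambda$.*

*Proof.* Write $x=\log(D/s)$. Part (a) follows from $\log s=o(s)$ and $x\le n_1(\log s)/s$.

In (b), $s\le n_1\le Cb(\log D)^{1/(2\beta+1)}$. Thus $\log(s/b)$ and $\Lambda$ are $O(\log\log D)$, and $x\le\Lambda n_1/s=o(\log D)$.

For (c), use $(1+x)/\Lambda\le n_1/s\le C(1+x)$ and
$$
\Lambda_n=\min\{\log s,\ (2\beta+1)\log(s/b)+2\beta\log(n/s)\}+O(1).
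$$
These give the first claim, and also $\Lambda_n\ge\Lambda-2\beta\log\Lambda-C$ for $n\ge n_1$. Finally, $v(n)/s\to0$ when $n/b\to\infty$, which also covers subsequences on which $\Lambda$ is bounded. ∎

**Lemma A2.** *Let $x$ consist of independent centred blocks $x_{(d)}$. For symmetric $A$,*
$$
\operatorname{var}(x^{\rm T}Ax)\le2\Gamma\|A\|_{\rm F}^2,
$$
*where $\Gamma=\max_dE|x_{(d)}|^4$. If $\operatorname{cov}(x)=I$, then $\Gamma$ may instead be any almost sure bound on $\max_d|x_{(d)}|^2$.*

*Proof.* The terms $x_{(d)}^{\rm T}A_{dd}x_{(d)}$ and $2x_{(d)}^{\rm T}A_{dl}x_{(l)}$, $d<l$, are uncorrelated. In either case the Cauchy–Schwarz inequality bounds their second moments by $\Gamma\|A_{dd}\|_{\rm F}^2$ and $4\Gamma\|A_{dl}\|_{\rm F}^2$. ∎

The next lemma is a version of the Marchenko–Pastur law; compare Bai & Zhou (2008). We include the standard argument because we need a rate.

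**Lemma A3.** *Let $x_1,\ldots,x_n\in\mathbb R^N$ be independent and identically distributed with second moment matrix $\Sigma$, and let $0<\lambda\le1$. Suppose that $N/n$, $\|\Sigma\|$ and $1/\lambda$ are at most $n^{o(1)}$, and that $\operatorname{var}(x_1^{\rm T}Ax_1)\le n^{o(1)}\|A\|_{\rm F}^2$ for all symmetric $A$. Put*
$$
G=(x_i^{\rm T}x_l/n)_{i,l},\qquad H=(\lambda I+G)^{-1},\qquad R=\Big(\lambda I+n^{-1}\sum_ix_ix_i^{\rm T}\Big)^{-1},
$$
*and let $t=t(\lambda)>0$ solve*
$$
\lambda t+n^{-1}\operatorname{tr}\{t\Sigma(I+t\Sigma)^{-1}\}=1. \tag{A4}
$$
*Then, for every deterministic unit vector $u$,*
$$
E|H_{ii}-t|+E\big|u^{\rm T}\{R-\lambda^{-1}(I+t\Sigma)^{-1}\}u\big|\le n^{-1/2+o(1)}.
$$

*Proof.* Taking $A=uu^{\rm T}$ gives $E(u^{\rm T}x_1)^4\le n^{o(1)}$. Let $R_i$ omit observation $i$, and put $q_i=x_i^{\rm T}R_ix_i/n$ and $q=E(q_i)$. Then
$$
R_i-R=\frac{R_ix_ix_i^{\rm T}R_i}{n(1+q_i)},\qquad Rx_i=\frac{R_ix_i}{1+q_i},\qquad H_{ii}=\frac1{\lambda(1+q_i)}.
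$$
The first matrix has rank at most one and norm at most $1/\lambda$. The Efron–Stein inequality therefore bounds the variance of $n^{-1}\operatorname{tr}(\Sigma R_1)$ by $n^{-1+o(1)}$. Conditioning on $R_1$ gives the same bound for $\operatorname{var}(q_1)$. Since $0\le u^{\rm T}(R_i-R)u\le(u^{\rm T}R_ix_i)^2/n$, that bound also holds for $\operatorname{var}(u^{\rm T}Ru)$ and $\|E(R_1-R)\|$.

By Hölder's inequality, in operator norm,
$$
I-\lambda E(R)=E\Big(\frac{R_1x_1x_1^{\rm T}}{1+q_1}\Big)=\frac{E(R)\Sigma}{1+q}+O(n^{-1/2+o(1)}).
$$
Thus $E(R)=\lambda^{-1}(I+t_0\Sigma)^{-1}+O(n^{-1/2+o(1)})$, where $t_0=1/\{\lambda(1+q)\}$. Substitution in $q=n^{-1}\operatorname{tr}\{\Sigma E(R_1)\}$ shows that $t_0$ satisfies (A4) up to an error of the same order. The left side of (A4) has slope at least $\lambda$, so $|t_0-t|\le n^{-1/2+o(1)}$. Both claims follow. ∎

**Proposition A1.** *Assume Conditions A1 and A2, $n\ge(1+\delta)n_1$ and $n/b\to\infty$. With high probability, the pilot of § 3·2 satisfies $\|\tilde m-m\|^2\le Cv(n)$. Given such a pilot, Step 2 misclassifies each predictor with probability at most $C\exp\{-cn'/v(n)\}$.*

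*Proof.* Write $v=v(n)$. Since $v/s\to0$ and $b/n\to0$, rounding $m$ gives a candidate $g_0$ with $\|g_0-m\|^2\le Cv$. The variable $(g_0-m)(X)$ is a sum of independent bounded centred terms, so its fourth moment is at most $Cv^2$. Chebyshev's inequality, and the law of large numbers for the errors, show that the residual sum of squares of $g_0$ is at most $Cnv$ with high probability.

For a large integer $u$, put $r=ve^u$ and consider candidates with $r/e<\|g-m\|^2\le r$. By the Berry–Esseen theorem, $(m-g)(X)$ falls in any interval of length $v^{1/2}$ with probability at most $Ce^{-u/2}$. The same is true of $Y-g(X)$, so $E\exp[-\{Y-g(X)\}^2/v]\le Ce^{-u/2}$. Markov's inequality gives
$$
\operatorname{pr}\Big[\sum_i\{Y_i-g(X_i)\}^2\le Cnv\Big]\le\exp(Cn-nu/2). \tag{A5}
$$

We count these candidates using $\|g-m\|^2=\sum_d\|g_d-m_d\|^2$. At most $h=\min(s,4r/\rho^2)$ of their nonzero components lie outside $\mathscr B_0$. These positions can be chosen in at most $(eD/h)^h\le e^s(D/s)^h$ ways. The remaining positions and the net elements can be chosen in at most $4^se^{Cn}$ ways. The polynomial coefficients lie in a ball of radius $r^{1/2}$ in at most $Ms$ dimensions, so comparison of volumes leaves at most $(Ce^u)^{Ms/2}$ choices. The logarithm of the count is therefore at most
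$$
h\log(D/s)+Msu/2+Cn. \tag{A6}
$$

By Lemma A1(c), eventually $2s\log(D/s)\le\{(1-\delta')n-Ms\}\Lambda_n$, where $\delta'=\delta/(2+2\delta)$. Because $ye^{-y}$ decreases for $y\ge1$,
$$
h/s\le\min(1,e^{u+C-\Lambda_n})\le(u+C)/\Lambda_n.
$$
Hence (A6) is at most $(1-\delta')nu/2+Cn$. Combining this with (A5), and summing over $u\ge u_0$ for a large constant $u_0$, proves the first claim.

Given the pilot, the variables averaged in Step 2 have mean $\theta_{dj}$ and variance at most $Cv$. For large $C_1$, each batch average is within $\rho_J/(3J^{1/2})$ of its mean with probability at least $3/4$. Hoeffding's inequality for the number of inaccurate batches, followed by (5), proves the second claim. ∎

### Proof of Proposition 1(a)

Take $n=\lfloor(1-\delta)n_1\rfloor$, so that $n\ge cs$. Put $v=v(n)$, which is at most $C(1+b)$, and $k=\lceil2n/b\rceil$. If $b=0$, omit all terms involving $k$.

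Set $\alpha=0$ and choose $\mathscr B_0$ uniformly among sets of size $s$. Let $\mathscr B_M$ consist of its $b$ smallest elements. With independent $U_{dj}$ uniform on $[0,1]$, set
$$
m_d=\rho\phi_M+c_0\sum_{j\le M}U_{dj}\phi_j\qquad(d\in\mathscr B_0\setminus\mathscr B_M),
$$
$$
m_d=\rho\phi_{M+1}+c_0\sum_{j\le M}U_{dj}\phi_j+c_0k^{-\beta-1/2}\sum_{j=M+2}^{M+1+k}U_{dj}\phi_j\qquad(d\in\mathscr B_M).
$$
For a small constant $c_0$ this prior is supported on $\mathscr M(D,s,b)$.

Given $\mathscr B_0$ and the design, the response vector is a translate of $AW$. Here $W$ collects the uniform variables and the errors, and
$$
A=(c_0\Phi_1,\ c_0k^{-\beta-1/2}\Phi_2,\ I),
$$
where the matrices of basis values $\Phi_1$ and $\Phi_2$ have $Ms$ and $bk$ columns. Rudelson & Vershynin (2015, Theorem 1.1) show that, if independent coordinates have densities bounded by $B$, then every $n$-dimensional orthogonal projection has density at most $(CB)^n$. The conditional density of $Y$ is thus at most $C^n\det(AA^{\rm T})^{-1/2}$.

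Let $\Delta_i$ be the squared distance of row $i$ of $A$ from the span of the preceding rows. Define $\Delta_{1i}$ and $\Delta_{2i}$ likewise for $\Phi_1$ and $\Phi_2$. Then
$$
\det(AA^{\rm T})=\prod_i\Delta_i,\qquad \Delta_i\ge c_0^2\Delta_{1i}+c_0^2k^{-2\beta-1}\Delta_{2i}+1.
$$
Put $n_0=\min\{n,\lceil(1-\delta)Ms\rceil\}$. For $i\le n_0$, $\Delta_{1i}$ is the squared length of an isotropic vector after an independent projection of rank at least $\delta Ms$. By Lemma A2, it exceeds $cs$ except with probability $C/s$. Similarly, using (A1), $\Delta_{2i}\ge bk/4$ except with probability $C/b$, for each $i\le n$. Since $\Delta_i\ge1$ always,
$$
Z=\sum_{i\le n_0}\{\log(s/\Delta_i)\}_++\sum_{i>n_0}\{\log(v/\Delta_i)\}_+
$$
satisfies $E(Z)\le Cn$. By Lemma A1(c) and $(n-n_0)\Lambda\le2(1-\delta)s\log(D/s)$,
$$
\log\det(AA^{\rm T})\ge n\log s-2(1-\delta)s\log(D/s)-Cn-Z.
$$

Also $E|Y|^2\le Cns$. For $r\ge1$, the inequalities $Z\le rn$ and $|Y|^2\le rns$ therefore hold except with probability $C/r$. The ball defined by the second has volume at most $(Crs)^{n/2}$. Given the design, the regions on which a procedure returns the different sets $\mathscr B_0$ are disjoint. Integrating the density bound over these regions, and using $\binom Ds\ge(D/s)^s$, gives
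$$
\operatorname{pr}(\hat{\mathscr B}_0=\mathscr B_0)\le C/r+\exp\{Crn-\delta s\log(D/s)\}.
$$
As $D/s\to\infty$, we have $\Lambda\to\infty$ and $n=o\{s\log(D/s)\}$. The second term thus vanishes for each fixed $r$, and $r$ is arbitrary. ∎

### Proof of Proposition 1(b)

Take $n=\lfloor(1-\delta)n_2\rfloor$, so that $\log n\sim\log D$. Put
$$
v=(1-\delta)v(n),\qquad \tau^2=n\rho^2/v\sim8(1-\delta)^{2\beta}\log D.
$$
Among the first $b$ predictors, call $N=\lfloor b/\log b\rfloor$ test predictors and the other $b'=b-N$ masking predictors. The intercept and all remaining components are zero. A test predictor has $m_d=\rho z_d\phi_1$, where the $z_d$ are independent and uniform on $\{0,1\}$.

*The prior for the masking components.* Let $k$ be the smallest integer with $b'\sum_{j>k^{1/2}}\ell_j\ge n$. By (A2), $k\sim k_n\asymp(\log n)^{1/(2\beta+1)}$. Put $K=k\lceil\log n\rceil^2$ and $\lambda=(\log n)^{-4\beta-3}$. In this proof $j$ ranges over $k^{1/2}<j\le K$. Define
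$$
\mu_j=v(w_j+\lambda)/n,\qquad \Omega=\operatorname{diag}(\omega_j\mu_j/Q).
$$
By (A2) and (A3), $\operatorname{tr}\Omega\to1-\delta$ and $\|\Omega\|=O(1/k)$.

Under a normal prior, some of the many masking components would violate the smoothness bound. We therefore take
$$
m_d=\rho\phi_{M+1}+\sum_j\mu_j^{1/2}U_{dj}\phi_j,
$$
where the vectors $U_d$ are independent with density proportional to
$$
\exp\{-|u|^2/2-V(u)\},\qquad V(u)=(1-u^{\rm T}\Omega u)^{-1},
$$
on $u^{\rm T}\Omega u<1$. Then $\|m_d^{(\beta)}\|\le L$ and $\|m_d\|^2\le\rho^2+Ck^{-\beta}$, so the prior is eventually supported on $\mathscr M(D,s,b)$.

By Markov's inequality, a standard normal vector has $u^{\rm T}\Omega u\le1-\delta/2$ with probability at least $c$. The density of $U_d$ is therefore at most $Ce^{-V}$ times the standard normal density. Consequently $V(U_d)$ has bounded moments of each order, and $\max_dV(U_d)\le2\log n$ with high probability. Differentiation gives
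$$
|\nabla V|\le CV^2,\qquad 0\preceq\nabla^2V\preceq10V^3\|\Omega\|I,\qquad \|\nabla^3V\|\le CV^4. \tag{A7}
$$

Let $f$ be the joint density of $U=(U_d)$. Write $S=\nabla\log f(U)$ and $I+W=-\nabla^2\log f(U)$. The blocks of $S$ are independent and centred, and their lengths have fourth moments at most $n^{o(1)}$. Integration by parts gives $\operatorname{cov}(S)=I+E(W)$, and $\|E(W)\|=O(1/k)$ by (A7).

*The design of the masking predictors.* Let $\Psi$ have $i$th row $\{(w_j+\lambda)^{1/2}\phi_j(X_{id})\}_{d,j}$, and put $\Phi_d=\{\phi_j(X_{id})\}_{i,j}$. Then
$$
G=\Psi\Psi^{\rm T}/n=G_1+\frac\lambda n\sum_d\Phi_d\Phi_d^{\rm T},
$$
where $G_1$ uses the weights $w_j$.

We have $E(\Phi_d\Phi_d^{\rm T})=(K-\lfloor k^{1/2}\rfloor)I$. Hoeffding's inequality for the entries of $\Phi_d^{\rm T}\Phi_d$ gives $\|\Phi_d\|^2\le2n$, except with probability $\exp(-n^{1-o(1)})$. Truncation to this event changes the mean negligibly.

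The matrix Chernoff bound (Tropp, 2012) applies to a sum of independent nonnegative definite $n\times n$ matrices of norm at most $r$. If the mean of the sum has least eigenvalue $\mu$, the sum has least eigenvalue at least $\mu/2$ except with probability $ne^{-\mu/(8r)}$. Here $r=2n$ and $\mu\asymp n(\log n)^2$. Hence $G\succeq G_1+\lambda I$ with high probability.

For $G_1$, the choice of $k$ makes the solution of (A4) at most one. Also $n^{-1}\operatorname{tr}G\le Ck^\beta$ by (A1). Lemmas A2 and A3, and the inequality between arithmetic and harmonic means, now give, with high probability,
$$
c(\log n)^{-1/2}\le t_n=n^{-1}\operatorname{tr}(G^{-1})\le1+o(1). \tag{A8}
$$
Condition on a masking design with these properties. The matrix $T=\Psi^{\rm T}G^{-1}/n$ satisfies
$$
\Psi T=I,\qquad \operatorname{tr}(T^{\rm T}T)=t_n,\qquad \|T\|^2\le(n\lambda)^{-1}.
$$

*A more informative experiment.* For a test predictor, put $g_d=\{\phi_1(X_{id})\}_{i\le n}$ and $h_d=\tau Tg_d$. Apart from a known vector,
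$$
Y=(v/n)^{1/2}\Psi U'+\varepsilon,\qquad U'=U+\sum_dz_dh_d.
$$
Reveal $U'$, the design and the errors. The posterior odds of the vector obtained by changing $z_d$, against the true $z$, are
$$
f(U+e_dh_d)/f(U),\qquad e_d=2z_d-1.
$$
We show that the maximum of these odds tends to infinity in probability. The posterior probability of the true $z$ then tends to zero. This suffices because, for any $\zeta>0$, the probability that a procedure is correct and returns a value of posterior probability at most $\zeta$ is at most $\zeta$.

By Hoeffding's inequality, with high probability every block of every $h_d$ has length at most $n^{-2/5}$. Along all the corresponding segments from $U$, $V\le3\log n$. Taylor's theorem and (A7) give, uniformly in $d$,
$$
\log\frac{f(U+e_dh_d)}{f(U)}=\tau e_da^{\rm T}g_d-\frac{\tau^2}2g_d^{\rm T}Bg_d+O(n^{-1/5+o(1)}), \tag{A9}
$$
where $a=T^{\rm T}S$ and $B=T^{\rm T}(I+W)T$.

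With high probability $\|B\|_{\rm F}\le n^{-1/2+o(1)}$. Markov's inequality for $\operatorname{tr}(T^{\rm T}WT)$ gives $\operatorname{tr}B=t_n\{1+o_{\rm p}(1)\}$. Each $g_d$ is independent of $U$ and has independent bounded entries of mean zero and variance one. The Hanson–Wright inequality (Rudelson & Vershynin, 2013) bounds the conditional probability that $|g_d^{\rm T}Bg_d-\operatorname{tr}B|>x$ by
$$
2\exp\{-c\min(x^2/\|B\|_{\rm F}^2,\ x/\|B\|)\}.
$$
Taking $x=n^{-1/4}$ shows that $g_d^{\rm T}Bg_d=t_n\{1+o_{\rm p}(1)\}$ uniformly in $d$.

Next, $E|a|^2=t_n\{1+O(1/k)\}$. Lemma A2 gives $\operatorname{var}(|a|^2)\le n^{-1+o(1)}$ and $E(a_i^4)\le n^{-2+o(1)}$. Hence $|a|^2=t_n\{1+o_{\rm p}(1)\}$, and $\max_i|a_i|\le n^{-1/5}$ with high probability.

Kolmogorov's exponential bounds (Stout, 1974, Theorem 5.2.2) apply to a sum of independent centred terms with total variance one, each bounded by $o(1/x)$. As $x\to\infty$, such a sum exceeds $x$ with probability $\exp[-\{1+o(1)\}x^2/2]$. Take $x^2=2(1-\delta)\log D$. Given $U$ and $z$, the events $e_da^{\rm T}g_d>x|a|$ are independent and have probability $D^{-1+\delta+o(1)}$. Since $N=D^{1-o(1)}$, one of them occurs with high probability. For that $d$, (A9) is at least
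$$
\tau t_n^{1/2}\big[x\{1+o_{\rm p}(1)\}-\tau t_n^{1/2}/2\big]-o(1).
$$
This tends to infinity by (A8), because $\tau/(2x)\to(1-\delta)^{\beta-1/2}<1$. ∎

### Proof of Proposition 2(a) and (b)

In (a), use $\lceil(1+\delta/2)n_1\rceil$ observations for the pilot and $\lfloor\delta n_1/3\rfloor$ for Step 2. Proposition A1 applies because $b=o(n_1)$. By (4) and Lemma A1(a), $v=o(n_1/\log D)$. A union bound over the $D$ predictors completes the proof.

In (b), use half the sample for each step. Proposition A1 applies with $\delta=1$, so its constants do not depend on $C_2$. By (4),
$$
v(n/2)\log D\le\{CC_2^{-2\beta-1}+o(1)\}n,
$$
and the same union bound succeeds for large $C_2$. ∎

### Proof of Proposition 2(c)

Since $\delta$ is arbitrary, we may use $n=\lceil(1+\delta)n_2\rceil$ observations for § 4 and a further $\lceil\delta n_2\rceil$ for each step of § 3·2. Write $v=v(n)$. Lemma A1(b) gives $\log n\sim\log b\sim\log D$. Moreover,
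$$
s=o(n),\qquad v\asymp n/\log D,\qquad k\asymp(\log n)^{1/(2\beta+1)}.
$$
By Proposition A1 and Markov's inequality, the preliminary classification has at most $D^{1-c}$ errors with high probability. In that event,
$$
\#\tilde{\mathscr B}_M\le\{1+o(1)\}b,\qquad \#\tilde{\mathscr B}_0=o(n),\qquad
\#(\mathscr B_0\setminus\tilde{\mathscr B}_0)+\#(\mathscr B_M\setminus\tilde{\mathscr B}_M)=o(v). \tag{A10}
$$
If $b=s=D$, (A10) holds with no preliminary step. Condition on sets satisfying (A10). Choose $\eta$ with $(1-\eta)^{2\beta+6}(1+\delta)>1$, and $J$ with $\rho_J\ge(1-\eta)\rho$.

Fix a group. The exceptional probabilities in (A12)–(A14) are at most $n^{-c}$, so those bounds hold simultaneously for all groups with high probability.

*Deterministic bounds.* By (A2) and (A10), eventually
$$
\eta/2\le\lambda\le1,\qquad 1-n^{-1}\sum\ell_{dj}^2\ge(2\beta+1)^{-1}.
$$
Consider $\sum\theta_{dj}^2(1-\ell_{dj})^2$. Predictors in the group, or missed by a preliminary set, contribute $o(v)$. For the others, terms with $j\le k^{1/2}$ contribute at most $sL_0^2k^{-4\beta}=o(v)$.

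For $d\in\mathscr B_M$, separation gives $\sum_{M<j\le k^{1/2}}\theta_{dj}^2\ge\rho^2-o(1)$. Hence $\sum_{j>k^{1/2}}\omega_j\theta_{dj}^2\le Q+o(1)$. The remaining terms thus total at most $\{1+o(1)\}bQ(\pi k)^{-2\beta}$. By (A3),
$$
\frac{\sum\theta_{dj}^2(1-\ell_{dj})^2}{1-n^{-1}\sum\ell_{dj}^2}\le\{1+o(1)\}(1-\eta)^{-2\beta}v. \tag{A11}
$$

*The length of the residual vector.* The definition of $\lambda$ makes $t(\lambda)=1$ in (A4). Lemma A3 gives
$$
\operatorname{tr}H=n\{1+O(n^{-1/3})\}. \tag{A12}
$$
Let $y=\{m(X_i)\}_{i\le n}$, and for $z$ near $\lambda$ define
$$
F(z)=\frac{y^{\rm T}(zI+G)^{-1}y}{ns},\qquad \bar F(z)=\frac1s\sum_{d,j}\frac{\theta_{dj}^2\,t(z)}{1+t(z)w_{dj}}.
$$

Append the coordinate $s^{-1/2}m(X_i)$ to $x_i$. The new vector is the image, under a linear map of norm at most one, of independent centred blocks $\{x_{i(d)},m_d(X_{id})\}$ of length at most $n^{o(1)}$. By Lemma A2 it satisfies the assumptions of Lemma A3. Eigenvalue interlacing shows that appending the coordinate changes the solution of (A4) by $O(1/n)$.

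By Schur complementation, the last diagonal entry of the enlarged matrix $R$ is $1/[z\{1+F(z)\}]$. The corresponding entry of its deterministic approximation is $1/[z\{1+\bar F(z)\}]+O(1/n)$. As $\bar F$ is bounded, Lemma A3 gives $|F-\bar F|\le Cn^{-1/3}$ at both $\lambda$ and $\lambda-h$, where $h=n^{-1/6}$.

The function $F$ is convex. Differentiating (A4) shows that $|\bar F''|\le n^{o(1)}$ near $\lambda$, and that $-t'(\lambda)=(1-n^{-1}\sum\ell_{dj}^2)^{-1}$. Therefore
$$
\frac{|Hy|^2}{ns}=-F'(\lambda)\le\frac{F(\lambda-h)-F(\lambda)}h\le-\bar F'(\lambda)+n^{-1/6+o(1)},
$$
and $-s\bar F'(\lambda)$ is the left side of (A11). It follows that
$$
|Hy|^2\le\{1+o(1)\}(1-\eta)^{-2\beta}nv. \tag{A13}
$$

*The largest residual.* Block inversion gives $(Hy)_i=H_{ii}(y_i-x_i^{\rm T}u_i)$, where $u_i$ minimizes
$$
n^{-1}\sum_{l\ne i}(y_l-x_l^{\rm T}u)^2+\lambda|u|^2.
$$
This minimizer is independent of $x_i$ and satisfies $\lambda|u_i|^2\le n^{-1}\sum_{l\ne i}y_l^2$. Since $E(y_i^4)\le Cs^2$, Lemma A2 gives $E\{(Hy)_i^4\}\le n^{2+o(1)}$. By Markov's inequality,
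$$
\max_i|(Hy)_i|\le n^{5/6}. \tag{A14}
$$

*Classification.* For $d$ in the group, put $y_{(d)}=\{m_d(X_{id})\}_{i\le n}$ and $a=H(Y-y_{(d)})/\operatorname{tr}H$. The pair $(H,a)$ is independent of the $d$th column of the design, and
$$
\hat\theta_{dj}=\frac1{\operatorname{tr}H}\sum_{i,l}H_{il}\phi_j(X_{id})m_d(X_{ld})+\sum_ia_i\phi_j(X_{id}). \tag{A15}
$$
Given $H$ satisfying (A12), the first term has mean $\theta_{dj}$ and variance at most $C\|H\|_{\rm F}^2/n^2\le C/n$. It vanishes for $d\in\mathscr A_0$. Since $s=o(n)$, it equals $\theta_{dj}+o_{\rm p}(1)$ uniformly over $d\le D$ and $j\le J$.

With high probability, the vector of values $\alpha+\varepsilon_i-m_d(X_{id})$ has length at most $Cn^{1/2}$ for every $d$. Thus (4) and (A12)–(A14) give, simultaneously for all $d$,
$$
|a|^2\le\frac{\{1+o(1)\}\rho^2}{8(1-\eta)^{2\beta}(1+\delta)\log D},\qquad \max_i|a_i|\le Cn^{-1/6}. \tag{A16}
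$$

Choose a fixed finite set of unit vectors $e\in\mathbb R^J$ such that $\max_ee^{\rm T}u\ge(1-\eta)|u|$ for all $u$. For each $d$, condition on its vector $a$ and apply Bernstein's inequality in these directions. On (A16), the second term of (A15), viewed as a vector in $\mathbb R^J$, has length exceeding $(1-\eta)^2\rho/2$ with conditional probability at most
$$
D^{-(1-\eta)^{2\beta+6}(1+\delta)+o(1)}=o(1/D).
$$
A union bound shows that (5) holds for every predictor with high probability. ∎

### Proof of Theorem 1

Part (i) follows from Lemma A1(b) and Propositions 1(b) and 2(c). Part (ii) follows from Propositions 1(a) and 2(a). If $D\ge s^a$, then Lemma A1(b), applied along subsequences, forces $n_2=o(n_1)$.

The upper bound in (iii) is Proposition 2(b). For the lower bound, pass to a subsequence on which one of three cases holds. If $n_2\ge n_1$, use Lemma A1(b) and Proposition 1(b). If $n_2<n_1$ and $D/s\to\infty$, use Proposition 1(a). If $n_2<n_1$ and $D/s$ is bounded, then $n=o(s)$. Apply Proposition 1(a) to the subclass $\mathscr M(D,s',0)$ with $s'=\lceil(ns)^{1/2}\rceil$, for which $D/s'\to\infty$ and $n=o(s')$. ∎
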